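\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{hopf}{Hopf theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Supercritical Hopf Bifurcation in Two-Agent
Adversarial Coverage Control on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the coverage game of Zheng, Pirani and Spinello with one ordinary
agent and one adversary on an interval, quadratic sensing cost, and Gaussian
risk density. Their main theorem states that, when the critical ratio of the
control gains is positive, a limit cycle is born in a Hopf bifurcation as the
gain ratio falls through it. We give a short proof, including supercriticality
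and stability of the cycle. Up to a constant, the divergence of the closed loop
is a variance. As a result, one chain of inequalities between truncated
Gaussian moments decides both the spectral condition and the direction of the
bifurcation. A separate argument shows that the equilibrium is unique, and hence
that a limit cycle exists for every positive gain ratio below the critical one.
\end{abstract}

\section{Introduction}

Teams of mobile sensors used for surveillance or search must decide where to
place themselves in a region whose points differ in importance. Area coverage
control describes this importance by a risk density and minimizes the
risk-weighted sensing cost. Cort\'es et al.~\cite{cortes} showed that a
continuous-time form of Lloyd's algorithm~\cite{lloyd} steers the agents toward
centroidal Voronoi configurations when the density is static. Densities that
vary in time in a prescribed way are treated in~\cite{lee}.

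If the risk is produced by opponents who react to the deployment, the problem
becomes a zero-sum game, and gradient descent is replaced by gradient
descent-ascent. Fiez and Ratliff~\cite{fiez} analyzed how the stability of such
dynamics depends on the ratio of the players' rates. Zheng, Pirani and
Spinello~\cite{zps} introduced a coverage game of this kind, in which each
adversary carries a Gaussian risk density. Their main theorem
\cite[Proposition~4]{zps} concerns one ordinary agent and one adversary on an
interval. It states that, if an explicit critical value $\gamma_c$ is positive,
a Hopf bifurcation creates a limit cycle when the gain ratio $\gamma$ drops
below $\gamma_c$.

The proof in~\cite{zps} establishes the crossing of the eigenvalues. It writes
the Jacobian determinant in closed form and finds its sign by differentiating
with respect to the normalized length of the interval. A crossing alone does not
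determine on which side of $\gamma_c$ the cycle lies, or whether it is stable.
The December 2026 revision~\cite[Proposition~1]{zps2} settles both points. It
keeps the determinant argument and adds an exact evaluation of the first
Lyapunov coefficient from the standard formula.\footnote{That evaluation is
deferred to an appendix of~\cite{zps2}, which we have not consulted. Our
description follows the body of that paper.} This is the closest earlier proof
that we know, and we prove its stronger statement.

In this work, both evaluations are replaced by a comparison with the moments of
the untruncated Gaussian. As in~\cite{zps2}, we use the planar Hopf theorem, the
oddness of the vector field, and Gaussian integration by parts. Reading the
direction of a Hopf bifurcation from the divergence is also an established
idea; see~\cite{pilyugin,grau}. Our contributions, all for the two-agent system
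with $\gamma_c>0$, are the following.

\begin{itemize}
\item We reduce the bifurcation theorem to one chain of moment inequalities,
which follows from a single integration by parts. The sign of the determinant is
then immediate.

\item We obtain supercriticality from the same chain by writing the divergence
in terms of a variance. The proof uses one second-order expansion and ends with
a perfect square. It computes no eigenvectors and no cubic expansions of the
centroids.

\item We show that a limit cycle exists on the whole range $0<\gamma<\gamma_c$,
whereas the Hopf theorem covers only ratios near $\gamma_c$. This addition is
not needed for the bifurcation theorem.
\end{itemize}

\section{Problem Formulation}

An ordinary agent at $p$ and an adversary at $s$ move in the workspace
$\Omega=[a,b]$, $a<b$, and each controls its own velocity. Let
$\psi(z)=e^{-z^2/2}/\sqrt{2\pi}$. The adversary generates the risk density
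$\phi(x;s)=\sigma^{-1}\psi((x-s)/\sigma)$, with $\sigma>0$. The ordinary agent
minimizes, and the adversary maximizes, the coverage metric
\begin{align}
\mathcal H(p,s)=\int_a^b (x-p)^2\phi(x;s)\,dx .
\end{align}
Following~\cite{zps}, we put
\begin{align}
\epsilon=\frac{b-a}{2\sigma},\qquad
\mu_k=\int_{-\epsilon}^{\epsilon}x^k\psi(x)\,dx,\qquad
\gamma_c=\frac{\mu_4}{\mu_2}-1 .
\end{align}
The odd moments vanish, and $\gamma_c>0$ exactly when $\mu_4>\mu_2$.

\section{Control Laws and Stationary Point}

\subsection{Gradient-based Controls}

Let $c^p(s)$ and $c^s(p,s)$ be the centroids of $\Omega$ for the weights
$\phi(x;s)$ and $(x-p)^2\phi(x;s)$. Then $c^p-p$ is a positive multiple of
$-\partial\mathcal H/\partial p$, and $c^s-s$ is a positive multiple of
$\partial\mathcal H/\partial s$. The descent-ascent feedback of~\cite{zps} is
\begin{align}\label{eq:original}
\dot p=k^p(c^p-p),\qquad \dot s=k^s(c^s-s),
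\end{align}
with gains $k^p,k^s>0$ and gain ratio $\gamma=k^p/k^s$.

\subsection{Midpoint Equilibrium}

We measure positions from the midpoint of $\Omega$ in units of $\sigma$, and
time in units of $1/k^s$. The workspace becomes $[-\epsilon,\epsilon]$, and
integrals without limits are taken in $x$ over this interval. Since
$\psi(x-s)=e^{-s^2/2}e^{sx}\psi(x)$, system~\eqref{eq:original} becomes
\begin{align}\label{eq:system}
(\dot p,\dot s)=F(p,s):=\bigl(\gamma(c^p-p),\ c^s-s\bigr),
\end{align}
where
\begin{align}\label{eq:centroids}
c^p=\frac{\int xe^{sx}\psi}{\int e^{sx}\psi},\qquad
c^s=\frac{\int xw}{\int w},\qquad
w=(x-p)^2e^{sx}\psi(x).
\end{align}
The field $F$ is smooth on $\mathbb R^2$, and the substitution $x\mapsto-x$
shows that it is odd. Thus the origin, where both agents occupy the midpoint, is
an equilibrium, and $F$ has no quadratic Taylor terms there.

\section{Bifurcation Analysis}

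\subsection{Moment Inequalities and the Hopf Criterion}

Define the moment ratios $r_k=\mu_{2k+2}/\mu_{2k}$, so that $\gamma_c=r_1-1$.
For the untruncated Gaussian, $r_0,r_1,r_2$ would equal $1,3,5$. Truncation
reduces each ratio, and reduces the later ones by a larger factor.

\begin{lemma}\label{lem:moments}
For every $\epsilon>0$, we have $1>r_0>r_1/3>r_2/5$.
\end{lemma}

\begin{proof}
Integrate $(x^{2k+1}\psi)'=(2k+1)x^{2k}\psi-x^{2k+2}\psi$ and divide by
$\mu_{2k+2}$:
\begin{align}\label{eq:parts}
\frac{2k+1}{r_k}=1+\frac{2\psi(\epsilon)}{\epsilon\int (x/\epsilon)^{2k+2}\psi}.
\end{align}
The right side exceeds $1$, and it increases strictly with $k$ because
$|x/\epsilon|<1$ inside the interval.
\end{proof}

The monotonicity of $r_k/(2k+1)$ is the property that Nayar and
Oleszkiewicz~\cite{nayar} call ultra sub-Gaussianity.

The only outside result needed for the bifurcation is the textbook Hopf theorem
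\cite[Theorem~3.4.2 and formula~(3.4.11)]{gh}, \cite[Section~3.5]{kuznetsov},
which we state for fields without quadratic terms.

\begin{hopf}
Let $F_\gamma$ be a smooth family of planar vector fields vanishing at the
origin, with Jacobian $J(\gamma)$ there. Suppose that, at $\gamma=\gamma_c$,
\[
\tr J=0,\qquad \frac{d}{d\gamma}\tr J<0,\qquad \det J=\omega^2>0 .
\]
Take linear coordinates in which the system at $\gamma_c$ reads
$\dot u=-\omega v+f$, $\dot v=\omega u+g$, and suppose that $f$ and $g$ have no
terms of degree below three. Then the first Lyapunov coefficient has the sign of
\[
\ell=(f_{uuu}+f_{uvv}+g_{uuv}+g_{vvv})(0,0).
\]
If $\ell<0$, the bifurcation is supercritical. That is, the origin is
asymptotically stable at $\gamma_c$, and for $\gamma<\gamma_c$ close to
$\gamma_c$ a fixed neighborhood of the origin contains exactly one periodic
orbit. This orbit is orbitally asymptotically stable and shrinks to the origin
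as $\gamma\uparrow\gamma_c$.
\end{hopf}

There is no need to find the coordinates $(u,v)$. Let $Q$ be the quadratic
Taylor term of $\dv F_{\gamma_c}=f_u+g_v$, so that $\ell=Q_{uu}+Q_{vv}$. A
nonzero solution of the linearized system runs at constant speed around a circle
$u^2+v^2=\rho^2$, on which $Q$ has mean $\rho^2\ell/4$. Writing $\avg{\cdot}$
for the time average over one period of such a solution, we get
\begin{align}\label{eq:criterion}
\ell<0\iff\avg{Q}<0 .
\end{align}
The divergence is invariant under linear changes of coordinates, so $\avg{Q}$
can be computed directly in $(p,s)$.

\subsection{Supercritical Hopf Bifurcation}

We now prove the theorem of Zheng, Pirani and Spinello.

\begin{proposition}\label{prop:hopf}
Assume $\mu_4>\mu_2$. The midpoint equilibrium of the two-agent
system~\eqref{eq:original} is locally asymptotically stable for
$\gamma\ge\gamma_c$ and is a source for $0<\gamma<\gamma_c$. At
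$\gamma_c=\mu_4/\mu_2-1$ it undergoes a supercritical Hopf bifurcation. For
$\gamma<\gamma_c$ sufficiently close to $\gamma_c$, there is a locally unique,
orbitally asymptotically stable limit cycle, which shrinks to the equilibrium as
$\gamma\uparrow\gamma_c$.
\end{proposition}

\begin{proof}
Write $O_3$ for terms of order at least three in $(p,s)$. Uniformly in
$x\in[-\epsilon,\epsilon]$,
\begin{align}\label{eq:w}
w=\Bigl[x^2+(sx^3-2px)+\bigl(p^2-2psx^2+\tfrac12s^2x^4\bigr)+O_3\Bigr]\psi(x).
\end{align}

\emph{Crossing.} To first order, \eqref{eq:centroids} and~\eqref{eq:w} give
$c^p=r_0s$ and $c^s=r_1s-2p$. The linearization of~\eqref{eq:system} is
therefore
\begin{align}\label{eq:linear}
\dot p=\gamma(r_0s-p),\qquad \dot s=(r_1-1)s-2p .
\end{align}
Its trace is $\gamma_c-\gamma$. Its determinant $\gamma(1+2r_0-r_1)$ is
positive, since $r_1<3r_0<1+2r_0$ by Lemma~\ref{lem:moments}. This gives the
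hypotheses on $J$ in the Hopf theorem, as well as the stability claims for
$\gamma\ne\gamma_c$.

\emph{Direction.} Let $\gamma=\gamma_c$. Since $\partial w/\partial s=xw$, the
derivative $\partial c^s/\partial s$ is the variance of $x$ under the weight
$w$. Hence
\begin{align}
\dv F=\frac{\partial c^s}{\partial s}-r_1
=\frac{\int(x^2-r_1)w}{\int w}-(c^s)^2 .
\end{align}
Insert~\eqref{eq:w} in the numerator. The odd powers of $x$ contribute nothing,
and neither do the multiples of $x^2$, because $\int(x^2-r_1)x^2\psi=0$. Only
$p^2+\frac12s^2x^4$ remains up to second order. The denominator equals $\mu_2$
at the origin, so
\begin{align}\label{eq:Q}
Q=-\frac{r_1-r_0}{r_0}\,p^2+\frac{r_1(r_2-r_1)}{2}\,s^2-(r_1s-2p)^2 .
\end{align}
Take a nonzero solution of~\eqref{eq:linear}. Since $s\equiv0$ would force
$p\equiv0$, we can scale it so that $\avg{s^2}=2$. By periodicity
$\avg{p\dot p}=\avg{s\dot s}=0$, which gives
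\begin{align}\label{eq:averages}
\avg{p^2}=r_0\avg{ps}=r_0(r_1-1),\qquad
\avg{(r_1s-2p)^2}=\avg{(s+\dot s)^2}\ge2 .
\end{align}
Now use the hypothesis $r_1>1$ and the bounds $r_0<1$ and $r_2<\frac53r_1$ of
Lemma~\ref{lem:moments}:
\begin{align}
\avg{Q}&\le-(r_1-r_0)(r_1-1)+r_1(r_2-r_1)-2\notag\\
&<-(r_1-1)^2+\tfrac23r_1^2-2=-\tfrac13(r_1-3)^2\le0 .
\end{align}
By~\eqref{eq:criterion}, $\ell<0$, and the Hopf theorem gives the remaining
claims.
\end{proof}

\begin{remark}
The proof needs only the sign of $\avg{Q}$, but its value provides a check
against~\cite{zps2}. The term dropped in~\eqref{eq:averages} is
$\avg{\dot s^2}=2\omega^2=2(r_1-1)(1+2r_0-r_1)$. Also, \eqref{eq:parts} gives
$r_0(3-r_1)=\epsilon^2(1-r_0)$ and $r_1(5-r_2)=\epsilon^2(3-r_1)$. Restoring the
dropped term and using these identities, we find
\begin{align*}
\avg{Q}&=-r_1(r_1+2-r_2)-(r_1-1)(3r_0-r_1)\\
&=-(\epsilon^2-r_1)\bigl[(3-r_1)+(r_1-1)(1-r_0)\bigr]\\
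&=-(\epsilon^2-r_1)(\epsilon^2+2)(1-r_0).
\end{align*}
Up to a positive normalization, this is the Lyapunov coefficient
in~\cite[Eq.~(28)]{zps2}.
\end{remark}

\subsection{Limit Cycles for All Gain Ratios below the Threshold}

Proposition~\ref{prop:hopf} produces a cycle only for $\gamma$ near $\gamma_c$.
The wording of~\cite[Proposition~4]{zps} can also be read as asserting one for
every $\gamma<\gamma_c$, and we now prove that reading too. The route through
the Poincar\'e--Bendixson theorem is standard; see~\cite{mourrat} for its use on
another descent-ascent flow. The step specific to this model is to exclude
further equilibria.

\begin{lemma}\label{lem:unique}
For all $\epsilon,\gamma>0$, the origin is the only equilibrium
of~\eqref{eq:system}.
\end{lemma}

\begin{proof}
Let $(p,s)$ be an equilibrium. Then $p=c^p$ lies in $(-\epsilon,\epsilon)$, and
by oddness we may assume $p\le0$. With $\phi(x)=\psi(x-s)$, the equilibrium
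conditions are
\begin{align}\label{eq:equilibrium}
\int(x-p)\phi=0,\qquad \int(x-p)^2(x-s)\phi=0 .
\end{align}
Put $A=\epsilon+p$ and $B=\epsilon-p$, and for $0\le\tau\le1$ let
\[
L(\tau)=A^2\phi(p-\tau A),\qquad R(\tau)=B^2\phi(p+\tau B).
\]
Splitting the first integral in~\eqref{eq:equilibrium} at $p$ gives
$\int_0^1\tau(R-L)\,d\tau=0$. Integrating
$((x-p)^2\phi)'=2(x-p)\phi-(x-p)^2(x-s)\phi$ and using both conditions gives
$R(1)=L(1)$.

Suppose $p<0$, so that $B>A$. The function $h=\log(R/L)$ satisfies
\[
h''=A^2-B^2<0,\qquad h(0)=2\log(B/A)>0,\qquad h(1)=0 .
\]
By concavity $R>L$ on $[0,1)$, contradicting $\int_0^1\tau(R-L)\,d\tau=0$. Thus
$p=0$. Now $R(1)=L(1)$ reads $\psi(\epsilon-s)=\psi(\epsilon+s)$, so $s=0$.
\end{proof}

\begin{proposition}\label{prop:global}
Assume $\mu_4>\mu_2$ and $0<\gamma<\gamma_c$. Every nonconstant trajectory
of~\eqref{eq:original} starting in $\Omega\times\Omega$ has a periodic orbit as
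its $\omega$-limit set. At least one such orbit is a limit cycle, that is, the
limit set of a trajectory other than itself.
\end{proposition}

\begin{proof}
The Poincar\'e--Bendixson theorem~\cite[Section~3.7]{perko} states that the
$\omega$-limit set of a bounded forward trajectory of a $C^1$ field on the plane
is a periodic orbit if it contains no equilibrium. Both centroids lie in the
interior of $\Omega$, so the square $\Omega\times\Omega$ is forward invariant.
By Lemma~\ref{lem:unique} and Proposition~\ref{prop:hopf}, the only equilibrium
is a source, and a source lies in the $\omega$-limit set of no other trajectory.
This proves the first claim. A nonconstant trajectory starting close to the
source tends to it in backward time and so is not periodic. Its $\omega$-limit
set is therefore a limit cycle.
\end{proof}

\section{Conclusion}

For one ordinary agent and one Gaussian adversary on an interval with
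$\mu_4>\mu_2$, the chain $1>r_0>r_1/3>r_2/5$ yields both the eigenvalue crossing
and the supercritical direction of the Hopf bifurcation. A concavity argument
then extends the existence of chase-evasion cycles to every positive gain ratio
below the threshold. We have not addressed uniqueness of the cycle far from the
threshold, global convergence above it, or planar workspaces with several
agents.

\end{document}
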